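# A SHORT CONVERGENCE PROOF FOR SPLIT LEARNING ON NON-IID DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Split Learning (SL), clients with different data update one model in turn. Existing proofs of its convergence on non-convex objectives spend much of their effort on the client drift. We give a proof that needs no drift lemma. Each round is coupled to a reference path that has the same sampling noise but keeps its gradients frozen at the start of the round. The reference path is explicit, the noise cancels between the two paths, and their distance obeys a one-line recursion. This proves the main theorem of *Convergence Analysis of Split Learning on Non-IID Data* for a wider range of learning rates, with a factor $N$ (the number of clients) removed from both noise terms. The theorem must be read as a bound at a randomly chosen iterate. We show that its printed form, at the averaged model, is false.

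## 1 INTRODUCTION

Federated Learning (FL) trains local models in parallel and averages them (McMahan et al., 2017). Split Learning (Gupta & Raskar, 2018) instead passes a single model from client to client. On non-IID data each step of SL is biased, and the bias depends on the samples of all earlier clients.

The paper *Convergence Analysis of Split Learning on Non-IID Data*, called **the source paper** below, shows in its Theorem 1 that SL nevertheless converges at rate $\mathcal O(1/\sqrt T)$ in the number $T$ of iterations. Its proof reduces the progress in a round to the client drift, the total squared distance of the local models from the global model. It then bounds the drift in terms of itself and solves the resulting inequality. Later analyses of sequential training keep this plan.

We compare the local models with a moving reference point instead. The reference point carries both the heterogeneity and the noise, and its second moment can be written down directly. Only the Lipschitz property of the gradients is needed to compare it with the true local model.

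**Main contributions.**

- We prove the theorem in three short steps (Appendix A.2), under the original assumptions, for every client order and every global learning rate. No term of our bound exceeds the corresponding original term (Section 4.2).
- We correct the left-hand side of the theorem. The source paper's argument bounds the average of the squared gradient norms, and its final passage to the averaged model is invalid. Proposition 1 shows that no proof can repair that passage.
- By changing one estimate, we also recover the sharper bound of Li & Lyu (2023) for random client orders (Corollary 2).

## 2 PRELIMINARIES AND ALGORITHM OF SPLIT LEARNING

We work in the setting of the source paper's theorem. All $N$ clients take part in every round, and the objective is
$$f(\mathbf x)=\frac1N\sum_{i=1}^N f_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d .$$
The initial model $\mathbf x^0$ is fixed, and $F:=f(\mathbf x^0)-\inf f<\infty$. The position of the cut between client and server does not affect the iterates, so $\mathbf x$ always denotes the whole model.

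**One round of SL.** At the start of round $r$ the clients are put in some order, which may be random or depend on earlier rounds. Each client then makes $K$ consecutive steps. We number all $n:=NK$ steps by $t=0,\dots,n-1$ and write $i_t$ for the client active at step $t$. With stochastic gradients $\mathbf g_i$, local learning rate $\eta_l>0$ and global learning rate $\eta_g>0$, the round is
$$\mathbf y_0=\mathbf x^r,\qquad \mathbf y_{t+1}=\mathbf y_t-\eta_l\,\mathbf g_{i_t}(\mathbf y_t),\qquad \mathbf x^{r+1}=\mathbf x^r+\eta_g(\mathbf y_n-\mathbf x^r).\tag{1}$$

## 3 RELATED WORK

**Convergence analysis of SL.** The source paper adapts the drift argument of Wang et al. (2020) for FL. Li & Lyu (2023) exploit a random client order to obtain sharper bounds, again from a per-round recursion and a drift lemma. They state the non-convex result for a random iterate, and their noise terms already have the dependence on $N$ obtained here. Li & Lyu (2025) add a global learning rate. The framework of Wang & Ji (2022) covers (1) under a uniform bound on the gradient dissimilarity, by solving two nested recurrences.

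**Shuffling methods.** With exact gradients and $K=\eta_g=1$, (1) is the incremental gradient method, or Random Reshuffling if the order is random. Mishchenko et al. (2020, Lemma 5) bound its summed squared drift. Lu et al. (2022) and Li et al. (2025) control the largest deviation within an epoch through partial sums of gradients taken at the start of the epoch. Koloskova et al. (2024) allow larger steps by replacing epochs with blocks adapted to the step size. These results concern exact component gradients.

**Reference sequences.** Auxiliary iterates are a standard device (Mania et al., 2017). The closest to ours is that of J. Li (2026, Eq. (38)), which is our reference path without noise. It is used there alongside a drift lemma, to sharpen rates for strongly convex objectives. Our recursion is the classical discrete Grönwall argument for Euler's method, familiar in SGD from Hardt et al. (2016). Our last step is the usual descent inequality for biased gradients (Ajalloeian & Stich, 2020). What we add is the observation that, once the realized noise is put into the reference path, these tools replace the whole drift analysis of SL.

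## 4 CONVERGENCE ANALYSIS OF SL

### 4.1 ASSUMPTIONS

The three assumptions are those of the source paper.

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.*

**Assumption 2** (Sampling noise). *Each step draws a fresh mini-batch. Given everything that precedes step $t$, the noise $\boldsymbol\varepsilon_t:=\mathbf g_{i_t}(\mathbf y_t)-\nabla f_{i_t}(\mathbf y_t)$ has mean zero and mean squared norm at most $\sigma^2$.*

**Assumption 3** (Dissimilarity). *For some $B\ge1$ and $G\ge0$, and for all $\mathbf x$,*
$$\frac1N\sum_{i=1}^N\|\nabla f_i(\mathbf x)\|^2\le B^2\|\nabla f(\mathbf x)\|^2+G^2 .$$

### 4.2 CONVERGENCE RESULT AND DISCUSSION

**Theorem 1.** *Under Assumptions 1–3, if $\eta_l\le\frac1{2NKL}\min\{\frac1B,\frac1{\eta_g}\}$, then for every $R\ge1$ the iterates (1) satisfy*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\mathbf x^r)\|^2\le\frac{4F}{NK\eta_g\eta_lR}+4N^2K^2\eta_l^2L^2G^2+4NK\eta_l^2L^2\sigma^2+4\eta_g\eta_lL\sigma^2.\tag{2}$$

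Substituting $\eta_g\eta_l=1/(L\sqrt T)$ gives the rate.

**Corollary 1.** *Under Assumptions 1–3, let $T:=NKR\ge4N^2K^2\max\{B^2/\eta_g^2,1\}$ and $\eta_g\eta_l=1/(L\sqrt T)$. Then the left-hand side of (2) is at most*
$$\frac{4(LF+\sigma^2)}{\sqrt T}+\frac{4(N^2K^2G^2+NK\sigma^2)}{\eta_g^2T}.$$

**Relation to the original bound.** The source paper requires $\eta_l\le\frac1{2NKL}\min\{\frac1{\sqrt{2B^2+1}},\frac1{\eta_g}\}$, which implies our condition. Its upper bound is
$$\frac{4F}{NK\eta_g\eta_lR}+12N^2K^2\eta_l^2L^2G^2+6N^2K\eta_l^2L^2\sigma^2+4N\eta_g\eta_lL\sigma^2,\tag{3}$$
which dominates the right-hand side of (2) term by term.

**The output model.** The left-hand side of (2) equals $\mathbb E\|\nabla f(\mathbf x^\tau)\|^2$ for an independent uniform $\tau\in\{0,\dots,R-1\}$. This is the quantity that the source paper bounds by (3), in the display after its Eq. (44). It then replaces this quantity by $\mathbb E\|\nabla f(\bar{\mathbf x}^R)\|^2$, where $\bar{\mathbf x}^R=\frac1R\sum_{r<R}\mathbf x^r$. That replacement is valid if $\|\nabla f\|^2$ is convex, and it then applies equally to (2). Under Assumptions 1–3 alone, the resulting statement is false.

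**Proposition 1.** *Fix any $N,K,\eta_l,\eta_g$ and any $R>8/(NK\eta_g\eta_l)$. There is an instance satisfying Assumptions 1–3 with $L=B=1$ and $G=\sigma=0$ for which $\|\nabla f(\bar{\mathbf x}^R)\|^2$ exceeds (3).*

**Effect of the client order.** Theorem 1 allows any order. A random order reduces the effect of heterogeneity.

**Corollary 2.** *If the order in each round is uniformly random and independent of the past, then Theorem 1 holds with $B^2$ replaced by $1+(B^2-1)/N$ and $G^2$ replaced by $G^2/N$.*

For $\eta_g=1$ this gives the non-convex case of Li & Lyu (2023, Theorem 1), with smaller constants.

### 4.3 COMPARISON WITH EARLIER ANALYSES

**What the proof no longer needs.** A drift proof for SL expands $\mathbb E\|\mathbf y_t-\mathbf x^r\|^2$, in which the gradients are correlated with earlier noise. It separates these contributions by Young's and Jensen's inequalities, sums over clients and local steps, and solves for the drift, which now appears on both sides. In the source paper, this argument and its use occupy Eqs. (16)–(48).

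Along our reference path the frozen gradients are uncorrelated with the noise, so the second moment is given by an identity. The true path enters through one forward recursion, in which neither $\sigma$ nor the dissimilarity needs separate treatment. There is no summed drift and no inequality to solve for it. There is also no pathwise maximum over the round, as in the noise-free arguments, and hence no need for a martingale maximal inequality.

**FL and SL.** Let $\tilde\eta$ be the effective learning rate, equal to $NK\eta_g\eta_l$ for SL and $K\eta_g\eta_l$ for FL. The last term of (2) is $4L\tilde\eta\sigma^2/(NK)$, exactly as in the FL bound quoted in the source paper (its Theorem 2). The factor $N$ that separates the two guarantees there therefore comes from the analysis, whatever the client order.

## 5 CONCLUSION

A round of SL stays close to a path with frozen gradients and the same noise, and that path ends at a noisy gradient step for the global objective. This observation gives the non-convex convergence theorem for SL, with a sharper bound and without a drift lemma. The client order and the data heterogeneity affect only one explicit second moment.

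## A PROOF OF RESULTS

### A.1 NOTATION AND BASIC FACTS

Put $h:=n\eta_lL$ and $\tilde\eta:=n\eta_g\eta_l$. The condition on $\eta_l$ says that $hB\le\frac12$ and $L\tilde\eta\le\frac12$. In particular $h\le\frac12$.

Fix a round $r$ and write $\mathbf x=\mathbf x^r$. Let $\mathbb E_r$ denote expectation given the earlier rounds and the order of this round. By Assumption 2 and the tower property, each $\boldsymbol\varepsilon_t$ is orthogonal in mean square to the earlier noises and to every function of $\mathbf x$ and the order. All expectations below are finite, because the gradients grow at most linearly and the noise has bounded variance.

### A.2 PROOF OF THEOREM 1

*Proof.* Define the reference path and a scale $M\ge0$ by
$$\mathbf z_t:=\mathbf x-\eta_l\sum_{j<t}\big(\nabla f_{i_j}(\mathbf x)+\boldsymbol\varepsilon_j\big),\qquad M^2:=B^2\|\nabla f(\mathbf x)\|^2+G^2+\frac{\sigma^2}n ,$$
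where the $\boldsymbol\varepsilon_j$ are the noises of the actual run.

**Step 1: the reference path.** For $t\le n$, orthogonality, Cauchy–Schwarz and Assumption 3 give
$$\mathbb E_r\|\mathbf z_t-\mathbf x\|^2=\eta_l^2\Big\|\sum_{j<t}\nabla f_{i_j}(\mathbf x)\Big\|^2+\eta_l^2\sum_{j<t}\mathbb E_r\|\boldsymbol\varepsilon_j\|^2\le\eta_l^2\Big(nK\sum_{i=1}^N\|\nabla f_i(\mathbf x)\|^2+n\sigma^2\Big)\le(n\eta_lM)^2.\tag{4}$$

**Step 2: the coupling.** The noise cancels in $\mathbf y_t-\mathbf z_t$. At step $t$ this difference changes by $-\eta_l(\nabla f_{i_t}(\mathbf y_t)-\nabla f_{i_t}(\mathbf x))$, whose norm is at most $\eta_lL(\|\mathbf y_t-\mathbf z_t\|+\|\mathbf z_t-\mathbf x\|)$. Let $\delta_t:=(\mathbb E_r\|\mathbf y_t-\mathbf z_t\|^2)^{1/2}/(n\eta_l)$, so that $\delta_0=0$. Minkowski's inequality and (4) give
$$\delta_{t+1}+M\le(1+\eta_lL)(\delta_t+M),\qquad\text{hence}\qquad\delta_n\le(e^h-1)M\le\sqrt2\,hM.\tag{5}$$
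The last inequality holds because $(e^h-1)/h\le2(\sqrt e-1)<\sqrt2$ for $0<h\le\frac12$.

**Step 3: descent.** Put $\mathbf b:=(\mathbf z_n-\mathbf y_n)/(n\eta_l)$ and $\bar{\boldsymbol\varepsilon}:=\frac1n\sum_{t<n}\boldsymbol\varepsilon_t$. Every client makes $K$ steps, so $\mathbf z_n=\mathbf x-n\eta_l(\nabla f(\mathbf x)+\bar{\boldsymbol\varepsilon})$. Therefore $\mathbf x^{r+1}=\mathbf x-\tilde\eta(\nabla f(\mathbf x)+\mathbf b+\bar{\boldsymbol\varepsilon})$. Using the $L$-smoothness of $f$, the inequality $\frac12\|\mathbf u+\mathbf v\|^2\le\|\mathbf u\|^2+\|\mathbf v\|^2$ and $L\tilde\eta\le\frac12$, we get
$$\begin{aligned}\frac{f(\mathbf x^{r+1})-f(\mathbf x)}{\tilde\eta}&\le-\langle\nabla f(\mathbf x),\nabla f(\mathbf x)+\mathbf b+\bar{\boldsymbol\varepsilon}\rangle+\tfrac12\|\nabla f(\mathbf x)+\mathbf b\|^2+L\tilde\eta\|\bar{\boldsymbol\varepsilon}\|^2\\&=-\tfrac12\|\nabla f(\mathbf x)\|^2+\tfrac12\|\mathbf b\|^2-\langle\nabla f(\mathbf x),\bar{\boldsymbol\varepsilon}\rangle+L\tilde\eta\|\bar{\boldsymbol\varepsilon}\|^2.\end{aligned}\tag{6}$$
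Now $\mathbb E_r\bar{\boldsymbol\varepsilon}=0$ and $\mathbb E_r\|\bar{\boldsymbol\varepsilon}\|^2\le\sigma^2/n$, while $\frac12\mathbb E_r\|\mathbf b\|^2=\frac12\delta_n^2\le h^2M^2$ by (5). Since $h^2B^2\le\frac14$,
$$\frac{\mathbb E_rf(\mathbf x^{r+1})-f(\mathbf x^r)}{\tilde\eta}\le-\frac14\|\nabla f(\mathbf x^r)\|^2+h^2G^2+\frac{h^2\sigma^2}n+\frac{L\tilde\eta\sigma^2}n.\tag{7}$$
Take full expectations and average over $r=0,\dots,R-1$. The left-hand side telescopes to at least $-F/(\tilde\eta R)$. Rearranging and multiplying by $4$ gives (2). $\square$

### A.3 PROOF OF PROPOSITION 1

*Proof.* Take $d=1$ and $f_i(x)=\cos x$ for all $i$, with exact gradients. The assumptions hold with the stated constants, and $F\le2$ for every $x^0$.

The average $\bar x^R$ is a continuous function of $x^0$. It equals $0$ when $x^0=0$ and $\pi$ when $x^0=\pi$, since both points are stationary. Hence $\bar x^R=\pi/2$ for some $x^0\in(0,\pi)$. For this start $|f'(\bar x^R)|^2=1$, whereas (3) is at most $8/(NK\eta_g\eta_lR)<1$. $\square$

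### A.4 PROOF OF COROLLARY 2

*Proof.* For $N=1$ nothing changes, so let $N\ge2$. Let $\mathbb E_r$ now also average over the order $\pi$ of the current round. Put $\Delta_i:=\nabla f_i(\mathbf x)-\nabla f(\mathbf x)$. By Assumption 3,
$$V:=\frac1N\sum_{i=1}^N\|\Delta_i\|^2\le(B^2-1)\|\nabla f(\mathbf x)\|^2+G^2 .$$
Since $\sum_i\Delta_i=0$, we have $\mathbb E_r\Delta_{\pi_m}=0$ and $\mathbb E_r\langle\Delta_{\pi_m},\Delta_{\pi_{m'}}\rangle=-V/(N-1)\le0$ for $m\ne m'$.

Among the first $t$ steps, the client in position $m$ makes a deterministic number $k_m\in[0,K]$. Hence
$$\mathbb E_r\Big\|\sum_{j<t}\nabla f_{i_j}(\mathbf x)\Big\|^2=t^2\|\nabla f(\mathbf x)\|^2+\mathbb E_r\Big\|\sum_{m=1}^Nk_m\Delta_{\pi_m}\Big\|^2\le n^2\Big(\|\nabla f(\mathbf x)\|^2+\frac VN\Big).$$
The noise is still orthogonal to this sum. So the bound $\mathbb E_r\|\mathbf z_t-\mathbf x\|^2\le(n\eta_lM)^2$ of (4) holds with $1+(B^2-1)/N$ and $G^2/N$ in place of $B^2$ and $G^2$. Steps 2 and 3 apply unchanged. $\square$
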